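# Reordering the timescales of a stochastic network: stationary distributions and the recovery of interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the processes in a stochastic network run on widely separated timescales, its stationary distribution retains only part of the interactions. Which part survives depends on the ordering of the timescales. We ask how many orderings must be observed to recover the rest. We consider $N$ Langevin equations with one degree of freedom per timescale, known additive noise, and bounded $C^1$ interactions, confined by a linear force or by reflecting walls. The interaction graph is unknown and may contain loops. In the timescale separation limit we obtain three answers. Pairwise interactions of any shape and strength are determined by two distributions, one for an ordering and one for its reverse. For $k$-body interactions, the least number of orderings whose distributions coincide only at equilibrium is the size of a smallest $k$-suitable family of permutations, which is $\Theta(\log\log N)$ for fixed $k\ge3$. Recovering $k$-body forces with an error constant independent of size and coupling strength takes $\Theta(\log N)$ orderings for fixed $k\ge2$. Recovery remains exact at known, finite and sufficiently separated timescales, for finite-dimensional model families on the line and, nonparametrically, for smooth reflection-symmetric networks in a box.

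## I. Introduction

Neural circuits, signaling pathways and ecosystems couple processes whose speeds differ by orders of magnitude. Nicoletti and Busiello showed that, at infinite separation, the joint distribution of such a system factorizes in a way fixed by the interaction graph and the ordering of the timescales [1–3]. An interaction from a slow layer to a fast one creates statistical dependence, whereas the opposite interaction is felt only through an average. A stationary distribution therefore hides much of the dynamics, which matters whenever a system can be sampled but not followed in time.

The corresponding inverse problem has received much attention. One stationary distribution determines the forces if the graph is known and acyclic [4]. It also does so if the graph is known and has no two-cycles, provided that the forces are linear or the density satisfies a concavity condition [5,6]. Interventions on the forces identify linear systems under rank or genericity conditions [7,8], and the recovery of general vector fields from several distributions is considered in [9,10]. When trajectories are available, timescale separation itself identifies Gaussian tree networks [11].

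In this work, we consider a different experiment. In the theory of [1], the ordering is an input independent of the forces, and changing a timescale amounts to changing a friction coefficient at fixed temperature. We thus keep the forces fixed, permute the timescales, and ask how many orderings are needed. For one-dimensional layers with known additive noise and bounded pairwise interactions, we show that the answer in the separation limit is two, for every $N$ (Theorem 1). This requires no knowledge of the graph, and no linearity, concavity, genericity or weak coupling. To our knowledge, no earlier result recovers nonlinear networks with arbitrary unknown loops from a number of stationary distributions independent of $N$.

For higher-order interactions in the same setting, we find the exact number of orderings needed to detect broken detailed balance (Theorem 2) and the order of growth needed for uniformly stable recovery (Theorem 3). Finally, we extend exact recovery to finite separation in two settings (Theorem 4).

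## II. Timescale separation under an arbitrary ordering

### A. General formalism

Consider $N\ge2$ layers, each with a single degree of freedom, driven by independent white noises:

$$
\tau_\mu\dot x_\mu=f_\mu(x)+\sqrt{2\tau_\mu}\,\xi_\mu,\qquad f_\mu(x)=c(x_\mu)+b_\mu(x). \tag{1}
$$

We treat two geometries together. On the *line*, $x_\mu\in\mathbb R$ and $c(x)=-x$. In the *box*, $x_\mu\in[0,\pi]$ with reflecting walls and $c=0$. We write $\gamma$ for the stationary density of an uncoupled layer. We set $\chi=\tanh$ on the line and $\chi=\cos$ in the box, so that $\chi$ has zero mean under $\gamma$.

Let $2\le k\le N$. A function is *$k$-body at $\mu$* if it is a finite sum of bounded continuous terms, each depending on $x_\mu$ and at most $k-1$ other variables. In a *$k$-body network*, every $b_\mu$ is $k$-body at $\mu$, and its terms have bounded continuous first derivatives. The *pairwise* case $k=2$ includes the neural dynamics of [1] with one-dimensional layers and unit diffusion coefficients. We denote the supremum norm by $\|\cdot\|$, and the coupling strength by $B=\max_\mu\|b_\mu\|$.

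The unique stationary law $p_\tau$ satisfies

$$
\sum_\nu\frac1{\tau_\nu}\int\left(\partial_\nu^2\varphi+f_\nu\partial_\nu\varphi\right)dp_\tau=0 \tag{2}
$$

for smooth $\varphi$ with bounded derivatives and, in the box, vanishing normal derivative.

An *ordering* $\sigma$ ranks the layers from fastest to slowest, and $F_\mu^\sigma$ is the set of layers faster than $\mu$. Timescales are *$\eta$-separated along $\sigma$* if each is at most $\eta\le1$ times the next slower one. Whenever we work within one ordering, we label the layers $1,\dots,N$ accordingly.

### B. Effective forces as conditional averages

The stationary form of the leading-order solution of [1] is defined recursively by

$$
\mathbb E^\sigma_\mu g=\int g\prod_{\nu<\mu}q^\sigma_\nu\,dx_{<\mu},\qquad
q^\sigma_\mu(x_\mu|x_{>\mu})\propto\exp\int_0^{x_\mu}(\mathbb E^\sigma_\mu f_\mu)(t,x_{>\mu})\,dt,\qquad
p^\sigma=\prod_\mu q^\sigma_\mu . \tag{3}
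$$

We call $p^\sigma$ the *snapshot* for $\sigma$. Under $p^\sigma$, the factor $q^\sigma_\mu$ is the conditional density of $x_\mu$ given the slower layers, and $\mathbb E^\sigma_\mu$ is the conditional expectation given $x_{\ge\mu}$. Both are determined by the snapshot.

Since $|\mathbb E^\sigma_\mu b_\mu|\le B$, we have

$$
\kappa\lambda(x_\mu)\le q^\sigma_\mu\le C\gamma(x_\mu)e^{B|x_\mu|},\qquad
\kappa=\frac{\int\gamma(y)e^{-B|y|}dy}{\int\gamma(y)e^{B|y|}dy}, \tag{4}
$$

where $\lambda$ is the probability density proportional to $\gamma(y)e^{-B|y|}$. Differentiating (3) shows, by induction on $\nu$, that $\mathbb E^\sigma_\nu b_\nu$ has bounded continuous first derivatives and that $|\partial_\mu\log q^\sigma_\nu|\le C(1+|x_\nu|)$. These bounds justify the differentiations under the integral below.

Our basic identity is

$$
\mathbb E^\sigma_\mu f_\mu=\partial_\mu\log q^\sigma_\mu=\mathbb E^\sigma_\mu\,\partial_\mu\log p^\sigma . \tag{5}
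$$

The first equality is the definition. The second holds because the slower factors do not depend on $x_\mu$, and the faster ones contribute $\partial_\mu\int\prod_{\nu<\mu}q_\nu^\sigma\,dx_{<\mu}=0$.

The snapshot is the weak limit of $p_\tau$ as $\eta\to0$. To see this, note first that the laws are tight: on the line, each $x_\mu$ is a standard Gaussian plus a term bounded by $B$. Insert a compactly supported $\varphi(x_{\ge\mu})$ into (2) and multiply by $\tau_\mu$. Every limit point $p$ then satisfies

$$
\int(\partial_\mu^2\varphi+f_\mu\partial_\mu\varphi)\,dp=0 .
$$

If $p=q^\sigma_1\cdots q^\sigma_{\mu-1}p_{\ge\mu}$, we may replace $f_\mu$ by $\mathbb E^\sigma_\mu f_\mu$. Taking product test functions, almost every conditional law of $x_\mu$ given $x_{>\mu}$ solves the one-dimensional stationary equation with this force. Its only probability solution is $q^\sigma_\mu$, so $p=p^\sigma$ by induction.

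### C. An example with three timescales

A linear example illustrates what a reversal reveals. Take

$$
f_1=-x_1+a_{13}x_3,\qquad f_2=-x_2+a_{21}x_1+a_{23}x_3,\qquad f_3=-x_3 .
$$

For $\tau_1\ll\tau_2\ll\tau_3$, the snapshot gives $a_{13}$ and the effective force $-x_2+(a_{21}a_{13}+a_{23})x_3$. It cannot distinguish the minimal propagation path $3\to1\to2$ from the feedback link $3\to2$.

In the reverse ordering, the effective force on layer 2 is $-x_2+a_{21}x_1$. Neither snapshot determines $a_{23}$ in general, but together they do.

## III. Recovering pairwise interactions from two orderings

### A. Interactions that remain invisible

Let $\Sigma$ be a nonempty family of orderings. Following Dushnik [12], we call it *$k$-suitable* if, for every layer $\mu$ and every set $T$ of at most $k-1$ other layers, some $\sigma\in\Sigma$ makes $\mu$ faster than all of $T$. We denote the least size of such a family by $S(N,k)$. A single ordering is never 2-suitable, and two orderings are 2-suitable exactly when they are opposite.

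Suppose that suitability fails for $\mu$ and $T$, and consider the $k$-body network

$$
b_\mu=\prod_{\nu\in T}\chi(x_\nu),\qquad b_\nu=0\quad(\nu\ne\mu). \tag{6}
$$

For every $\sigma\in\Sigma$ we have $q^\sigma_\nu=\gamma$ when $\nu\ne\mu$. Some member of $T$ is faster than $\mu$, so $\mathbb E^\sigma_\mu b_\mu=0$ and $q_\mu^\sigma=\gamma$ as well. All snapshots of (6) thus equal those of the uncoupled network, and suitability is necessary for recovery.

### B. An ordering and its reverse

We say that $\Sigma$ is *$K$-stable* at a $k$-body network $f$ if

$$
\|g\|\le K\max_{\sigma\in\Sigma}\|\mathbb E^\sigma_\mu g\|
\quad\text{for every }\mu\text{ and every }g\text{ that is }k\text{-body at }\mu . \tag{7}
$$

For a candidate network $\tilde f$ and $g=\tilde f_\mu-f_\mu$, Eq. (5) gives

$$
\mathbb E^\sigma_\mu g=\mathbb E^\sigma_\mu\tilde f_\mu-\partial_\mu\log q^\sigma_\mu .
$$

This misfit is computable from the candidate and the snapshots of $f$. It vanishes if the two networks have the same snapshots, so (7) implies uniqueness. Throughout, we write $R=\max_{\sigma}\|\mathbb E^\sigma_\mu g\|$.

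Now let $k=2$ and $\Sigma=\{\sigma,\bar\sigma\}$, where $\bar\sigma$ is the reverse of $\sigma$. Fix $x_\mu$ and write

$$
g=g_<+g_>,\qquad g_<=\sum_{\nu<\mu}g_\nu(x_\nu),\qquad g_>=\sum_{\nu>\mu}g_\nu(x_\nu).
$$

The oscillation, $\operatorname{osc}=\sup-\inf$, is additive over these terms because they depend on different variables.

For $\nu<\mu$, the law of $x_\nu$ given $x_{\ge\mu}$ is a mixture of densities $q^\sigma_\nu$, so it dominates $\kappa\lambda$ by (4). As a function of $x_{>\mu}$, the average $\mathbb E^\sigma_\mu g_\nu$ therefore oscillates by at most $(1-\kappa)\operatorname{osc}g_\nu$. Since $\mathbb E^\sigma_\mu g=g_>+\mathbb E^\sigma_\mu g_<$, and symmetrically for $\bar\sigma$, we obtain

$$
\operatorname{osc}g_>\le2R+(1-\kappa)\operatorname{osc}g_<,\qquad
\operatorname{osc}g_<\le2R+(1-\kappa)\operatorname{osc}g_> .
$$

Adding them gives $\operatorname{osc}g\le4R/\kappa$. An average of $g$ lies in $[-R,R]$, so $|g|\le R+\operatorname{osc}g$. Together with Sec. III A, this proves our first result.

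**Theorem 1.** *Any ordering and its reverse are $(1+4/\kappa)$-stable at every pairwise network, where $\kappa>0$ is given by (4) and depends on $B$ but not otherwise on $N$. Their two snapshots determine the network among all pairwise networks. No single ordering, and no pair of non-opposite orderings, determines all pairwise networks.*

The forces can be reconstructed by a version of backfitting [13]. Starting from $\tilde f_\mu=c(x_\mu)$, subtract the misfit for $\sigma$ and for $\bar\sigma$ in turn. At fixed $x_\mu$, the error remains a function of $x_{<\mu}$ plus a function of $x_{>\mu}$. After a $\sigma$ step it equals $g_<-\mathbb E^\sigma_\mu g_<$, and each cycle replaces $g_<$ by $\mathbb E^{\bar\sigma}_\mu\mathbb E^\sigma_\mu g_<$. By (4), this multiplies the oscillation by at most $1-\kappa^{\mu-1}$, so the iteration converges geometrically.

### C. Linear dynamics

Linear forces $f=-Wx$ lie outside the bounded class, but the recursion (3) can be solved explicitly. Assume that the leading and trailing principal minors of $W$ are positive. Then

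$$
W=LU=U'L',
$$

where $L,L'$ are lower triangular, $U,U'$ are upper triangular, and $L,U'$ have unit diagonals.

By induction, $\partial_\mu\log q^\sigma_\mu=-(Ux)_\mu$. Indeed, $(Wx)_\mu-(Ux)_\mu$ is a combination of the $(Ux)_\nu$ with $\nu<\mu$, and each of these has zero mean under $q^\sigma_\nu$. The two snapshots thus give $U$ and $L'$.

Now $L'U^{-1}=U'^{-1}L$, and a factorization into a unit upper and a unit lower triangular matrix is unique. It yields $L$, and hence $W$, from two covariance matrices.

## IV. Higher-order interactions

### A. Detecting broken detailed balance

A network satisfies detailed balance if $f=\nabla\log p$ for a probability density $p$. In that case every snapshot equals $p$. To see this, suppose that $p=q^\sigma_1\cdots q^\sigma_{\mu-1}p_{\ge\mu}$. Averaging $f_\mu=\partial_\mu\log p$ as in (5) gives $\mathbb E^\sigma_\mu f_\mu=\partial_\mu\log p_{\ge\mu}$, so the next factor of $p$ is $q^\sigma_\mu$.

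Conversely, suppose that $\Sigma$ is $k$-suitable and that a $k$-body network has $p^\sigma=p$ for all $\sigma\in\Sigma$. Label the layers according to some $\sigma_0\in\Sigma$. We show by induction on $\mu$ that $f_\mu=\partial_\mu\log p$. If this holds for all $\nu<\mu$, then

$$
\log p(x)=\log p(0,\dots,0,x_{\ge\mu})+\sum_{\nu<\mu}\int_0^{x_\nu}f_\nu(0,\dots,0,t,x_{>\nu})\,dt .
$$

The last sum consists of terms with at most $k$ variables each. Hence $g=f_\mu-\partial_\mu\log p$ is a function of $x_{\ge\mu}$ plus terms depending on $x_\mu$ and at most $k-1$ other variables. All of them grow at most linearly.

Assign the first function to $\sigma_0$. By suitability, we can assign each remaining term to an ordering in which none of its variables is faster than $\mu$. This gives $g=\sum_\sigma u_\sigma$, where $u_\sigma$ does not depend on the layers in $F^\sigma_\mu$. By (5), $\mathbb E^\sigma_\mu g=0$ for all $\sigma\in\Sigma$. These conditional expectations all refer to the same density, so

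$$
\int g^2p\,dx=\sum_\sigma\int u_\sigma\,(\mathbb E^\sigma_\mu g)\,p\,dx=0 .
$$

This completes the induction. Finally, the network (6) violates detailed balance, since $\partial_\mu f_\nu=0$ while $\partial_\nu f_\mu\not\equiv0$ for $\nu\in T$.

**Theorem 2.** *For a nonempty family $\Sigma$, the following are equivalent:*

*(i) $\Sigma$ is $k$-suitable;*

*(ii) a $k$-body network satisfies detailed balance if and only if its snapshots for $\sigma\in\Sigma$ coincide.*

*The least number of orderings with property (ii) is therefore $S(N,k)$.*

Clearly $S(N,2)=2$ and $S(N,N)=N$. In particular, a pairwise network is at equilibrium exactly when reversing its hierarchy leaves the snapshot unchanged. Spencer proved that $S(N,k)=\Theta(\log\log N)$ for fixed $k\ge3$ [14]. The number $S(N,3)$ is the order dimension of the complete graph, which is at most 6 for $N\le2646$ [15].

Two related ideas appear in statistics. Incompatible conditional distributions make a Gibbs sampler depend on its scan order [16], and combinatorial separating systems are used to select interventions for causal discovery [17].

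### B. Recovery at arbitrary coupling strength

Away from equilibrium the snapshots differ, and the orthogonality argument is lost. We replace it by a quantitative condition on $\Sigma$. Define

$$
\delta(\Sigma)=\max_\mu\ \min_w\ \max_{\nu\ne\mu}\ w\{\sigma:\nu\in F^\sigma_\mu\}, \tag{8}
$$

where $w$ ranges over probability vectors on $\Sigma$, and let $w^\mu$ be a minimizer for $\mu$. A small $\delta$ means that, in a suitable mixture of orderings, any given layer is rarely faster than $\mu$.

We now bound a $k$-body function $g$ in terms of $\delta$ and $R$. The argument adapts the polynomial method of Nisan and Szegedy [18], and its extension to fractional block sensitivity [19,20], to continuous variables. It uses Markov's inequality: a polynomial of degree $n$ bounded by 1 in absolute value on $[0,1]$ has derivative at most $2n^2$ in absolute value there.

Fix $\mu$ and put $d=k-1$. The linear program in (8) has a rational minimizer. We can therefore list $\sigma_1,\dots,\sigma_M\in\Sigma$, with repetitions and with $M$ arbitrarily large, so that each layer belongs to at most $\delta M$ of the sets $F_j=F_\mu^{\sigma_j}$. With $T_r$ the Chebyshev polynomial, set

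$$
r=\left\lfloor\tfrac\pi2\sqrt{\delta M}\right\rfloor+1,\qquad
\psi(s)=\tfrac12\left[1-T_r\!\left(1-2s\sin^2\tfrac{\pi}{2r}\right)\right].
$$

Then $\psi(0)=0$, $\psi(1)=1$, and $0\le\psi\le1$ on $[0,\delta M]$. Moreover, $\psi(s)/s$ is a polynomial.

Fix a point $x$. Since $\mathbb E^{\sigma_j}_\mu g(x)\le R$, there is a point $y^j$ that agrees with $x$ outside $F_j$ and has $g(y^j)\le R$. For $z\in\{0,1\}^M$, let $s_\nu=\sum_{j:\nu\in F_j}z_j$. Define a random point $Y$ with independent coordinates by

$$
Y_\nu=\begin{cases}
y^j_\nu&\text{with probability }z_j\,\psi(s_\nu)/s_\nu,\text{ for each }j\text{ with }\nu\in F_j,\\[2pt]
x_\nu&\text{with probability }1-\psi(s_\nu).
\end{cases}
$$

These probabilities are polynomials in $z$ of degree at most $r$, and $Y_\mu=x_\mu$. Thus $Q(z)=\langle g(Y)\rangle$ has degree at most $dr$ and is bounded by $\|g\|$ on $\{0,1\}^M$. It equals $g(x)$ at $z=0$ and $g(y^j)$ at the $j$-th unit vector.

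Average $Q$ over independent Bernoulli variables $z_j$ of mean $\theta$. The result is a polynomial in $\theta$ of degree at most $dr$, bounded by $\|g\|$ on $[0,1]$. Its derivative at zero is $\sum_j[g(y^j)-g(x)]$, so Markov's inequality gives

$$
M\,[g(x)-R]\le2d^2r^2\|g\| .
$$

Let $M\to\infty$, apply the result to $\pm g$, and take the supremum over $x$. Since $\pi^2/2<5$,

$$
\left[1-5(k-1)^2\delta\right]\|g\|\le R . \tag{9}
$$

For pairwise networks we can find the optimal constant. At fixed $x_\mu$, we have $|g-\mathbb E^\sigma_\mu g|\le\sum_{\nu\in F^\sigma_\mu}\operatorname{osc}g_\nu$. Averaging with $w^\mu$ and using $\sum_\nu\operatorname{osc}g_\nu\le2\|g\|$ yields

$$
(1-2\delta)\|g\|\le R . \tag{10}
$$

To show that (10) is sharp, choose $\mu$ attaining the maximum in (8). The minimax theorem gives a probability vector $v$ on the other layers with $v(F^\sigma_\mu)\ge\delta$ for every $\sigma\in\Sigma$. Put

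$$
g=\sum_{\nu\ne\mu}v_\nu\chi(x_\nu),\qquad
p_\beta\propto e^{-\beta g^2}\prod_\nu\gamma(x_\nu),\qquad f=\nabla\log p_\beta .
$$

Then $\|g\|=1$, the network is pairwise, and all its snapshots equal $p_\beta$.

Fix $\sigma$, let $a=v(F^\sigma_\mu)$, and split $g=Z+u$, where $Z$ collects the faster layers. Under the uncoupled law, $Z$ has support $[-a,a]$, while $|u|\le1-a$. The minimum $\ell$ of $|Z+u|$ over this support is therefore at most $\max(0,1-2\delta)$.

For $\epsilon>0$, compactness of the support shows that $|Z+u|\le\ell+\epsilon$ has probability at least $c_\epsilon>0$, uniformly in $u$. After tilting by $e^{-\beta g^2}$, the event $|Z+u|\ge\ell+2\epsilon$ has probability at most $e^{-3\beta\epsilon^2}/c_\epsilon$. Hence

$$
\limsup_{\beta\to\infty}R\le\max(0,1-2\delta). \tag{11}
$$

### C. The number of orderings

Suppose that $\Sigma$ is $K$-stable at every $k$-body network, and hence at every pairwise one. By (11), $1-2\delta\ge1/K$. For $\mu\ne\nu$, the event that $\nu$ is faster than $\mu$ has probability at most $\delta$ under $w^\mu$ and at least $1-\delta$ under $w^\nu$. Thus $\|w^\mu-w^\nu\|_1\ge2/K$.

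The open $\ell^1$ balls of radius $1/K$ around these $N$ points are disjoint and lie in a ball of radius $1+1/K$. Comparing volumes gives

$$
N\le(1+K)^{|\Sigma|}.
$$

For the upper bound, generate $n$ orderings by sorting independent uniform variables $U^j_\nu\in[0,1]$, with the smallest value fastest. Put $a=1/(20d^2)$. By the Chernoff bounds,

$$
\Pr\!\left[\#\{j:U^j_\mu\le a\}\le\tfrac{na}{2}\right]\le e^{-na/8},\qquad
\Pr\!\left[\#\{j:U^j_\nu<U^j_\mu\le a\}\ge na^2\right]\le e^{-na^2/6}.
$$

There are $N^2$ such events, so some outcome avoids all of them once $n>12a^{-2}\ln N$. Taking $w$ uniform on $\{j:U^j_\mu\le a\}$ then shows that $\delta\le2a$, and (9) gives $K=2$.

**Theorem 3.** *Let $\delta=\delta(\Sigma)$.*

*(i) If $5(k-1)^2\delta<1$, then $\Sigma$ is $[1-5(k-1)^2\delta]^{-1}$-stable at every $k$-body network.*

*(ii) For $k=2$, the least constant valid at all networks is $1/(1-2\delta)$ if $\delta<1/2$. Otherwise no finite constant is valid at all networks.*

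*(iii) The least size $n_*$ of a family that is 2-stable at every $k$-body network satisfies*

$$
\log_3N\le n_*\le4800\,(k-1)^4\ln N+1 .
$$

Two opposite orderings have $\delta=1/2$ when $N\ge3$. The constant in Theorem 1 must then depend on the coupling strength.

## V. Recovery at finite timescale separation

We now return to the stationary laws of (1) itself. Let $\Sigma$ be $K$-stable at $f$, and for each $\sigma\in\Sigma$ choose timescales that are $\eta$-separated along $\sigma$. Suppose that a $k$-body network $\tilde f=f+g$ has the same stationary law as $f$ for each choice. Subtracting the two equations (2) gives

$$
\sum_\nu\frac1{\tau_\nu}\int g_\nu\,\partial_\nu\varphi\,dp_\tau=0 . \tag{12}
$$

We show in two settings that $g=0$ when $\eta$ is small.

### A. Finite-dimensional families on the line

Assume that $g$ belongs to a fixed finite-dimensional space $V$ of $k$-body fields. This covers the neural dynamics of [1] with an unknown adjacency matrix.

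Suppose that nonzero solutions exist along a sequence $\eta\to0$. Since (12) is homogeneous, we can normalize them and extract a uniform limit $g\ne0$. Choose a compactly supported $\varphi(x_{\ge\mu})$ and multiply (12) by $\tau_\mu$. The weak convergence of Sec. II B gives $\int g_\mu\,\partial_\mu\varphi\,p^\sigma dx=0$.

Hence $p^\sigma_{\ge\mu}\,\mathbb E^\sigma_\mu g_\mu$ does not depend on $x_\mu$. It tends to zero as $|x_\mu|\to\infty$, so it vanishes. This holds for all $\mu$ and $\sigma$, contradicting (7).

### B. Nonparametric recovery in the box

We call $f$ *reflection-symmetric* if it extends to a smooth $2\pi$-periodic field, with $f_\mu$ odd in $x_\mu$ and even in the other variables. An example is $f_\mu=\sin x_\mu\sum_\nu\phi_{\mu\nu}(\cos x_\mu,\cos x_\nu)$, with arbitrary smooth $\phi_{\mu\nu}$. We assume this of $f$, but not of $\tilde f$.

We first strengthen the convergence of $p=p_\tau$; two-timescale expansions of this kind are classical [21]. Fix $\sigma$ and write $q_\mu=q_\mu^\sigma$. Both $p$ and the $q_\mu$ extend to smooth even functions on the torus, where we use the Sobolev norms $\|\cdot\|_{H^m}$. Let $P_\mu=\int p\,dx_{<\mu}$, so that $P_{N+1}=1$. We claim that

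$$
\|p-q_1\cdots q_{\mu-1}P_\mu\|_{H^m}\le C\sqrt\eta\,\|p\|_{H^m}, \tag{13}
$$

with $C$ independent of the timescales. This is trivial for $\mu=1$. Assume it for $\mu$, and for $\nu\ge\mu$ put

$$
h=\frac{P_\mu}{q_\mu},\qquad \epsilon_\nu=\frac{\tau_\mu}{\tau_\nu},\qquad
e_\nu=\int f_\nu p\,dx_{<\mu}-h\,\partial_\nu q_\mu .
$$

Integrating the stationary Fokker–Planck equation over $x_{<\mu}$ gives

$$
\sum_{\nu\ge\mu}\epsilon_\nu\,\partial_\nu\left(q_\mu\partial_\nu h-e_\nu\right)=0 .
$$

Apply $\partial^\alpha$ with $|\alpha|\le m$, multiply by $\partial^\alpha h$, and integrate by parts. The commutators with $q_\mu$ contain only derivatives of $\partial_\nu h$ of order below $|\alpha|$, with the same weight $\epsilon_\nu$. Since $q_\mu$ is bounded below, Cauchy–Schwarz and induction on $|\alpha|$ give

$$
\sum_{\nu\ge\mu}\epsilon_\nu\|\partial_\nu h\|^2_{H^m}\le C\sum_{\nu\ge\mu}\epsilon_\nu\|e_\nu\|^2_{H^m}.
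$$

For $\nu>\mu$, we have $\epsilon_\nu\le\eta$ and $\|e_\nu\|_{H^m}\le C\|p\|_{H^m}$. By (5), $e_\mu=\int f_\mu\,(p-q_1\cdots q_{\mu-1}P_\mu)\,dx_{<\mu}$, which is controlled by (13). Thus $\|\partial_\mu h\|_{H^m}\le C\sqrt\eta\,\|p\|_{H^m}$.

The difference

$$
P_\mu-q_\mu P_{\mu+1}=q_\mu\Big(h-\int q_\mu h\,dx_\mu\Big)
$$

is unchanged if we subtract from $h$ its mean in $x_\mu$. The Poincaré inequality in $x_\mu$ therefore bounds its norm by $C\|\partial_\mu h\|_{H^m}$, which proves (13) for $\mu+1$.

At $\mu=N+1$, we use $\|p\|_{H^m}\le\|p^\sigma\|_{H^m}+\|p-p^\sigma\|_{H^m}$ and absorb the last term for small $\eta$. Taking $m>N/2+1$, we obtain

$$
\|p_\tau-p^\sigma\|_{C^1}\le C\sqrt\eta . \tag{14}
$$

For small $\eta$, the densities are thus uniformly bounded in $C^1$ and bounded away from zero. The operators $\mathbb E^\tau_\mu u=\int up\,dx_{<\mu}/P_\mu$ are within $1/(2K)$ of $\mathbb E^\sigma_\mu$ in operator norm. Hence they satisfy (7) with constant $2K$.

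We can now use (12). It says that $\sum_\nu\tau_\nu^{-1}\partial_\nu(g_\nu p)=0$ and that $g_\nu$ vanishes on the walls $x_\nu\in\{0,\pi\}$. Put

$$
X=\max_\nu\left(\|g_\nu\|+\|\partial_\nu g_\nu\|\right),\qquad G=\mathbb E^\tau_\mu g_\mu .
$$

Integration over $x_{<\mu}$ gives

$$
\partial_\mu(P_\mu G)=-\sum_{\nu>\mu}\epsilon_\nu\int\partial_\nu(g_\nu p)\,dx_{<\mu},\qquad G|_{x_\mu=0}=0 .
$$

Each $g_\nu$ is differentiated only in its own variable, so $\|G\|+\|\partial_\mu G\|\le C\eta X$. This holds for every ordering in $\Sigma$, and stability gives $\|g_\mu\|\le C\eta X$.

The derivative $\partial_\mu g_\mu$ is also $k$-body at $\mu$, and

$$
\mathbb E^\tau_\mu\,\partial_\mu g_\mu=\partial_\mu G-\int g_\mu\,\partial_\mu(p/P_\mu)\,dx_{<\mu}.
$$

The right-hand side is bounded by $C\eta X$, so a second use of stability gives $\|\partial_\mu g_\mu\|\le C\eta X$. Therefore $X\le C\eta X$, which forces $X=0$ for small $\eta$.

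**Theorem 4.** *Let $\Sigma$ be $K$-stable at the $k$-body network $f$, for some finite $K$. For each $\sigma\in\Sigma$, choose timescales that are $\eta$-separated along $\sigma$. Let $\tilde f$ be a $k$-body network with the same stationary laws as $f$ at these timescales. There is $\eta_0>0$ such that $\eta\le\eta_0$ implies $\tilde f=f$ in each of the following cases:*

*(i) on the line, if $\tilde f-f$ belongs to a fixed finite-dimensional space $V$ of $k$-body fields, with $\eta_0$ depending on $f$, $\Sigma$ and $V$;*

*(ii) in the box, if $f$ is reflection-symmetric, with $\eta_0$ depending only on $f$ and $\Sigma$.*

By Theorem 1, two opposite orderings suffice for pairwise networks in both cases.

## VI. Discussion

Within the class (1), the interactions hidden by timescale separation can be recovered by reordering the timescales. One reversal determines a pairwise network. At fixed interaction order $k\ge3$, detecting broken detailed balance by comparing snapshots takes $\Theta(\log\log N)$ orderings. At fixed $k\ge2$, recovery with a constant independent of the couplings takes $\Theta(\log N)$.

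One count remains open. For fixed $k\ge3$, the number of orderings needed for uniqueness alone lies between $S(N,k)$ and $O(\log N)$, and we have not determined its order. We have also not optimized the constant in Theorem 3, estimated $\eta_0$, or bounded the number of samples needed to measure a snapshot. Multiplicative noise, as in the ecological and contact dynamics of [1], is not covered.

The restriction to one degree of freedom per timescale cannot simply be dropped. Adding a rotation to an isolated, isotropic two-dimensional layer leaves its stationary law unchanged at every speed. Currents within a layer can thus remain hidden unless its degrees of freedom can be given different timescales.
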